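# Efficient risk minimization under full replica symmetry breaking: Gaussian portfolios with short selling banned on at most one third of the assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of investment risk under constraints of budget and investment concentration (primal problem) and the maximization of investment concentration under constraints of budget and investment risk (dual problem) when short selling is banned on a fraction $f$ of the assets. We assume independent standard Gaussian return rates, a period ratio $\alpha\ge1$, and $0<f\le1/3$. For every concentration $\tau>1$ we determine the limiting minimal risk and attain it, to any fixed accuracy, with a bounded number of matrix-vector products. The replica symmetric formula is exact if and only if $\tau\le\pi(2-f)/f^2$. Above this value we prove that the order parameter has full replica symmetry breaking, that the primal-dual relationship persists, and that the Lagrange multiplier of every optimal portfolio converges to the lower spectral edge of the covariance matrix of the assets held. The absence of an overlap gap, which algorithms of this kind usually assume, is proved.

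**Keywords:** mean variance model, short selling, primal and dual problems, replica symmetry breaking, message passing, random matrix approach

## 1. Introduction

The mean variance model of Markowitz [1] becomes a disordered system when the covariance matrix is estimated from a number of periods comparable to the number of assets. Shinzato used replica analysis to obtain the extreme investment risks at a given concentration and the extreme concentrations at a given risk [2]. Kondor *et al.* treated the convex problem with a ban on short selling [3]. Tada *et al.* recovered the results of Ref. [2] from Lagrange multipliers and the Marčenko–Pastur law, and asked whether this approach extends to short selling regulations [4].

The obstacle is that the concentration constraint is not convex. Without regulation, its multiplier lies outside the spectrum of the covariance matrix, and the Lagrange function is convex all the same. With regulation, the multiplier can enter the spectrum. Gordon's inequality [5] still gives the replica symmetric (RS) value as a bound, and Montanari and Richard showed that a bound of this type is attained in non-negative principal component analysis [6]. Beyond the RS phase, physics calculations for related models predict replica symmetry breaking and a Hessian whose spectrum touches zero [7].

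Two lines of rigorous work bear on this regime. Variational formulas for the free energies of Hopfield and Ising perceptron models were obtained recently [8]. Subag, Montanari, El Alaoui *et al.*, and Sellke designed incremental optimization algorithms for spin glasses [9], which were later adapted to perceptron-type problems [10]. These algorithms reach the optimum provided that the order parameter has no overlap gap. Outside spherical spin glasses this hypothesis is hard to verify; see Ref. [11] for the Sherrington–Kirkpatrick model. We know of no verification for a Wishart risk function with inequality constraints.

In the present paper, we solve the risk minimization problem at every concentration, for Gaussian returns, $\alpha\ge1$, and a ban on at most one third of the assets. We replace the multiplier of Ref. [4] by a path of multipliers. A path that satisfies a spectral edge condition yields an algorithm, and a convex path yields a lower bound on the risk of all portfolios. The main step is to construct one path with both properties.

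Section 2 formulates the problems and states the theorem. Section 3 constructs the path and derives the lower bound and the algorithm. Section 4 treats the spectral edge and the dual problem, and Sec. 5 concludes. The appendices prove two auxiliary results.

## 2. Model Setting

Consider $N$ assets and $p$ periods, with $p/N\to\alpha$. The modified return rates $x_{i\mu}$ are independent standard normal variables. Put $X=\{x_{i\mu}/\sqrt N\}\in\mathbf R^{N\times p}$ and $J=XX^{\rm T}$. The investment risk is $\mathcal H(w)=\frac12w^{\rm T}Jw$. Assets $i\le fN$ are *regulated* and the others are *free*. Let $\mathcal K=\{w:w_i\ge0\text{ for }i\le fN\}$, let $\mathcal S=\{w:|w|^2=N\tau\}$, and let $e$ be the ones vector. The primal and dual problems are

$$\varepsilon_N(\tau)=\min\{\mathcal H(w)/N:\ w\in\mathcal K\cap\mathcal S,\ e^{\rm T}w=N\},\tag{1}$$

$$q_N(\varepsilon)=\sup\{|w|^2/N:\ w\in\mathcal K,\ e^{\rm T}w=N,\ \mathcal H(w)\le N\varepsilon\}.\tag{2}$$

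Let $Z$ be standard normal with distribution function $\mathsf N$, and put

$$m(k)=(1-f)k+fE(k+Z)_+,\qquad \phi(k)=1-f+f\mathsf N(k).$$

The RS value is

$$\varepsilon_{\rm RS}(\tau)=\frac12\Big(\sqrt{\alpha\tau}-\frac{\phi(k)}{m(k)}\Big)^2,\qquad\text{where}\quad \tau=\frac{\phi(k)+km(k)}{m(k)^2},\quad m(k)>0.\tag{3}$$

The expression for $\tau$ has derivative $2[m^2-\phi(\phi+km)]/m^3$, which is negative by the Cauchy–Schwarz inequality. It decreases from $\infty$ to $1$, so $k$ is unique, and $k\ge0$ exactly when

$$\tau\le\tau_c:=\frac{\pi(2-f)}{f^2}.$$

For $f=0$, Eq. (3) reduces to the result $\frac12(\sqrt{\alpha\tau}-\sqrt{\tau-1})^2$ of Refs. [2, 4].

To go beyond Eq. (3), consider a single asset that is regulated with probability $f$, and an independent Brownian motion $(B_t)_{0\le t\le1}$. Write $[y]=y_+$ if the asset is regulated and $[y]=y$ otherwise. For a random variable $M$, let $M_t$ be its conditional expectation given the type of the asset and $(B_u)_{u\le t}$.

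A *multiplier path* is a positive, continuous, nondecreasing, convex function $\ell$ on $[0,1]$. Its right derivative $\gamma=\ell'$ is the order parameter. The position $M$ is defined by

$$\ell(1)M=\Big[k+B_1+\int_0^1\gamma(t)M_t\,dt\Big].\tag{4}$$

Since $\int\gamma<\ell(1)$, this equation has a unique solution in $L^2$ by contraction. For $\theta>-\ell(0)$ put

$$\Gamma(t)=EM_t^2,\quad c(t)=\frac d{dt}E[MB_t],\quad \phi=\Pr(M\ne0),\quad q(t)=\int_0^t\frac{\alpha\,du}{(\ell(u)+\theta)^2}.$$

We seek $(\ell,k,\theta)$ and $t_*\in(0,1]$ such that

$$EM=1,\qquad EM^2=\tau,\qquad \gamma=0\text{ and }\Gamma>q\text{ on }[0,t_*),\qquad \Gamma=q\text{ on }[t_*,1].\tag{5}$$

Below, limits of random variables are in probability, and "w.h.p." means with probability tending to one as $N\to\infty$.

**Theorem.** *Let the return rates be independent standard normal variables, and let $\alpha\ge1$, $0<f\le1/3$, and $\tau>1$. Then Eq. (5) has a solution with the following properties.*

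*(a) The minimal risk converges:*

$$\varepsilon_N(\tau)\to\varepsilon(\tau):=\frac{r^2}2,\qquad r=\frac{\alpha}{\ell(1)+\theta}-\frac{\phi}{\ell(1)}>0.\tag{6}$$

*For every $\delta>0$, an algorithm outputs w.h.p. a feasible portfolio with risk per asset at most $\varepsilon(\tau)+\delta$. It uses $O(1)$ multiplications by $X$ or $X^{\rm T}$ and $O(N)$ evaluations of fixed functions, with constants depending only on $\alpha,f,\tau,\delta$.*

*(b) We have $\varepsilon(\tau)=\varepsilon_{\rm RS}(\tau)$ for $\tau\le\tau_c$, and $\varepsilon(\tau)>\varepsilon_{\rm RS}(\tau)$ for $\tau>\tau_c$.*

*(c) If $\tau>\tau_c$, then $t_*<1$ and $\gamma$ is strictly increasing on $(t_*,1)$ (full replica symmetry breaking). For every $u\in[q(t_*),\tau]$ and $\delta>0$, an algorithm as in (a) outputs w.h.p. two such portfolios $w,w'$ with $|w^{\rm T}w'/N-u|\le\delta$.*

*(d) Let $\tau\ge\tau_c$. For any minimizer $w$ of Eq. (1), let $S$ consist of the free assets and the regulated assets with $w_i>0$. Let $\theta_N,k_N$ be its Lagrange multipliers, so that $(Jw)_i=\theta_Nw_i+k_N$ on $S$. Then*

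$$\frac{|S|}N\to\phi,\qquad \theta_N\to(\sqrt\alpha-\sqrt\phi)^2.\tag{7}$$

*This is the lower edge of the limiting spectral distribution of the submatrix $J_{SS}$.*

*(e) If $\tau>\tau_c$, then $q_N(\varepsilon(\tau))\to\tau$.*

## 3. Lagrange multiplier method with a path of multipliers

### 3.1 Construction of the path

Put $\bar t=0.99$. Let $\mathcal C$ be the set of multiplier paths that are constant on $[0,\bar t]$ and satisfy

$$\ell(1)=1,\qquad \gamma(t)\le\frac{0.52\,\ell(t)}{\sqrt{1-t}}.$$

This set is convex and compact in the uniform norm. Its members satisfy $\ell\ge e^{-0.104}>0.9$. Define

$$\Pi=\ell^2\Gamma',\qquad m=\ell(0)EM.$$

These quantities are unchanged when $\ell$ is multiplied by a constant. Appendix A proves the following estimates.

**Lemma 1.** *Let $0<f\le1/3$, $\ell\in\mathcal C$, and $-1/6\le k\le0$.*

*(i) The function $\Pi$ is continuous and nondecreasing, and it depends continuously on $(\ell,k)$ in the uniform norm. Moreover, $\Pi(1)=\phi$ and $c(t)=\phi/\ell(1)+\int_t^1\gamma\Gamma'$. For constant $\ell$ this holds for all real $k$.*

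*(ii) $1-f\le\Pi\le1-0.497f$, and $\Pi'\le0.222f/\sqrt{1-t}$ on $(\bar t,1)$.*

*(iii) $(\sqrt\Pi)''\ge f$ on $(\bar t,1)$, in the sense of distributions.*

*(iv) We have $km\ge-0.0165f$, and $m<0$ if $k=-1/6$. If $t\ge\bar t$ and $\ell$ is constant on $[0,t]$, then*

$$\ell(0)^2\Gamma(t)-t\Pi(t)\ge km+0.17f\sqrt{1-t}.$$

We solve Eq. (5) in two ranges.

**The range $\tau\le\tau_c$.** Take $k\ge0$ from Eq. (3), $\ell\equiv m(k)$, and $\theta=\sqrt{\alpha/\tau}-m(k)$. Then $EM=1$, $\Gamma(1)=\tau$, and $q(t)=\tau t$. For $t<1$,

$$m^2\Gamma'(t)=1-f+fE\,\mathsf N\Big(\frac{k+B_t}{\sqrt{1-t}}\Big)^2<\phi\le m^2\tau.$$

Thus Eq. (5) holds with $t_*=1$, and $r^2/2=\varepsilon_{\rm RS}$.

**The range $\tau>\tau_c$.** Given $(\ell,k)\in\mathcal C\times[-1/6,0]$, define $\Pi_0$ by

$$\int_0^1(\Pi_0-\Pi(t))_+\,dt=\ell(0)^2\Gamma(0).\tag{8}$$

The right side is positive, so $\Pi_0$ is unique and continuous in $(\ell,k)$. If $\ell$ is constant on $[0,t]$, then

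$$\ell(0)^2\Gamma(t)-t\Pi(t)=\int_0^1(\Pi_0-\Pi)_+-\int_0^1(\Pi(t)-\Pi)_+,\tag{9}$$

which has the sign of $\Pi_0-\Pi(t)$. Lemma 1(iv) therefore gives $\Pi_0>\Pi(\bar t)$.

Put $\Lambda(y)=\sqrt y/(\sqrt\alpha-\sqrt y)$ and

$$\hat\ell=\frac{\Lambda(\max\{\Pi,\min(\Pi_0,\phi)\})}{\Lambda(\phi)}.$$

Let $\hat k$ be the point of $[-1/6,0]$ nearest to $k-m+\ell(0)\sqrt{\Gamma(1)/\tau}$.

We check that $\hat\ell\in\mathcal C$. It is constant on $[0,\bar t]$. It is convex by Lemma 1(iii), because $\Lambda$ is an increasing convex function of $\sqrt y$. Finally, $y(1-\sqrt y)$ decreases on $[2/3,1]$. With $\bar y=1-0.497f\ge0.834$, Lemma 1(ii) and $\alpha\ge1$ give

$$\frac{\hat\ell'}{\hat\ell}\le\frac{\Pi'}{2\Pi(1-\sqrt\Pi)}\le\frac{1+\sqrt{\bar y}}{2\cdot0.497\,\bar y}\cdot\frac{0.222}{\sqrt{1-t}}\le\frac{0.52}{\sqrt{1-t}}.$$

By Schauder's theorem, the continuous map $(\ell,k)\mapsto(\hat\ell,\hat k)$ has a fixed point. At this point let $t_*=\max\{t:\Pi(t)\le\Pi_0\}>\bar t$, so that $\ell$ is constant on $[0,t_*]$. There are two possibilities.

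- If $t_*<1$, then Eq. (9) vanishes at $t_*$, and Lemma 1(iv) gives $km<0$.
- If $t_*=1$, then $\ell\equiv1$, and Eq. (9) gives $km=\Gamma(1)-\phi\ge0$.

The value $k=-1/6$ is impossible, since then $m<0$ and $\hat k>k$. If $k=0$, then $t_*=1$ and $\Gamma(1)/m^2=\tau_c<\tau$, so $\hat k<0$, which is also impossible. Hence $k$ is interior and $m=\ell(0)\sqrt{\Gamma(1)/\tau}>0$. It follows that $km<0$ and $t_*<1$.

Now multiply $\ell$ by the constant that makes $EM=1$. Then $EM^2=\tau$, and $\ell=\theta\Lambda(\max\{\Pi,\Pi_0\})$ for some $\theta>0$. This relation is equivalent to

$$\ell^2q'=\max\{\Pi,\Pi_0\}.$$

Together with Eq. (8), it gives $\Gamma(t)-q(t)=\ell(0)^{-2}\int_t^1(\Pi_0-\Pi)_+$. Since $\Pi$ is strictly increasing on $[\bar t,1]$, Eq. (5) follows. By Lemma 1(iii), $\ell$ is strictly convex on $(t_*,1)$. This proves the first assertion of (c).

**Identities valid in both ranges.** We have $\gamma\Gamma'=\gamma q'$. Hence $\sqrt{\alpha q'}=\alpha/(\ell+\theta)$ and $c$ have the same derivative, and

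$$\sqrt{\alpha q'(t)}-c(t)=r\qquad(0\le t\le1).\tag{10}$$

Since $\ell(1)^2q'(1)\ge\phi$, we get $r\ge(\sqrt{\alpha\phi}-\phi)/\ell(1)>0$.

Multiplying Eq. (4) by $M$ and averaging gives $\ell(1)\tau=k+\int c+\int\gamma q$. Thus $\int\ell q'=k+\int c$. Since $(\ell+\theta)q'=\sqrt{\alpha q'}$, Eq. (10) yields

$$r=\theta\tau+k.\tag{11}$$

For $\tau\ge\tau_c$ we have $k\le0$ and $\ell(1)/(\ell(1)+\theta)=\sqrt{\phi/\alpha}$. Substitution into Eq. (6) gives

$$r\theta=(\sqrt\alpha-\sqrt\phi)^2.\tag{12}$$

### 3.2 Lower bound on the investment risk

The next bound takes the place of weak Lagrange duality. It is an interpolation bound of Guerra's type [12], written in a martingale form suggested by Ref. [13]. Appendix B contains the proof. Let $\mathbf B$ be an $N$-dimensional Brownian motion.

**Lemma 2.** *Let $T_N\subset\mathcal S$ be deterministic nonempty compact sets, $r>0$, and $k\in\mathbf R$. Let $\gamma\ge0$ be nondecreasing and integrable on $[0,1)$, and let $q$ be a nondecreasing $C^1$ map of $[0,1]$ onto $[0,\tau]$. Then*

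$$\frac1N\min_{w\in T_N}\Big\{\frac{\mathcal H(w)}r-ke^{\rm T}w\Big\}\ge\int_0^1\sqrt{\alpha q'}-\frac r2+\frac12\int_0^1\gamma q-\sup_W\mathcal A(W)-o(1),$$

*where*

$$\mathcal A(W)=\frac1NE\Big[(ke+\mathbf B_1)^{\rm T}W+\frac12\int_0^1\gamma|W_t|^2dt\Big].$$

*The supremum runs over $T_N$-valued functions of $\mathbf B$, and $W_t=E[W\,|\,(\mathbf B_u)_{u\le t}]$.*

The monotonicity of $\gamma$ required here is the reason that $\ell$ must be convex.

Let $\mathbf M_i$ solve Eq. (4) with the type of asset $i$ and the $i$th Brownian coordinate. Consider the quadratic functional

$$\mathcal A(W)-\frac{\ell(1)}{2N}E|W|^2.$$

Its quadratic part is at most $-\ell(0)E|W|^2/2N$. Equation (4) is its first-order condition for a maximum over $\mathcal K$-valued $W$. Therefore, for $W$ with values in $\mathcal K\cap\mathcal S$ and $d^2=E|W-\mathbf M|^2/N$,

$$\mathcal A(W)\le k+\int_0^1c+\frac12\int_0^1\gamma\Gamma-\frac{\ell(0)}2d^2+o(1).\tag{13}$$

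For each type of asset, take the squared Wasserstein-2 distance between the empirical law of the corresponding $w_i$ and the conditional law of $M$. Let $D(w)^2$ be the average of these two numbers with weights $f$ and $1-f$. The law of large numbers for $\mathbf M$ gives $d\ge\inf_{T_N}D-o(1)$.

Insert Eq. (13) into Lemma 2, and use Eq. (10) and $\gamma\Gamma=\gamma q$. For $T_N\subset\mathcal K\cap\mathcal S$ we obtain

$$\frac1N\min_{w\in T_N}\{\mathcal H(w)-rk(e^{\rm T}w-N)\}\ge\frac{r^2}2+\frac{r\ell(0)}2\inf_{T_N}D^2-o(1).\tag{14}$$

In particular, $\varepsilon_N(\tau)\ge r^2/2-o(1)$.

We next show that the RS value is too small when $\tau>\tau_c$. For this purpose only, take $k<0$ from Eq. (3), $\ell\equiv m(k)$, and $r=\sqrt{\alpha\tau}-\phi/m$. This $r$ is positive because $\phi/m=E[MB_1]\le\sqrt{\tau-1}$. Since $\Gamma(1)=\tau$ and $\Gamma'(1)=\phi/m^2>\tau$, there is $t'<1$ with

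$$a:=\frac12\int_{t'}^1(\tau t-\Gamma(t))\,dt>0.$$

Apply Lemma 2 to the feasible set with $q=\tau t$ and $\gamma=\delta\mathbf 1_{[t',1)}$. Bound the linear part of $\mathcal A$ by Eq. (13) for the constant path. For the remaining part use $E|W_t|^2/N\le\Gamma(t)+2\sqrt\tau\,d+o(1)$. This gives

$$\frac{\varepsilon_N(\tau)}r\ge\frac r2+a\delta+\min_{d\ge0}\Big(\frac m2d^2-\delta\sqrt\tau\,d\Big)-o(1)=\frac r2+a\delta-\frac{\delta^2\tau}{2m}-o(1).$$

For small $\delta$ the correction is positive. Thus (b) follows once (a) is proved.

### 3.3 An algorithm that attains the bound

We use incremental message passing [9, 10], preceded by a first stage as in Sellke's treatment of external fields [9].

Let $W$ be a Lipschitz function of the asset type and of independent standard normal variables $\xi_1,\dots,\xi_n$, with $W\ge0$ for regulated assets. Let $W^j$ be its conditional expectation given the type and $\xi_1,\dots,\xi_j$. Put

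$$U^0=W^0,\quad U^j=W^j-W^{j-1},\quad \sigma_j^2=E(U^j)^2,\quad b_j=E[W\xi_j],\quad b_{n+1}=0.$$

After an arbitrarily small change of $W$ on the free assets, all $\sigma_j$ are positive. Define the following iteration, in which $u^j\in\mathbf R^N$ is $U^j$ evaluated coordinatewise at the types and at $z^1,\dots,z^j$:

$$h^0=X^{\rm T}u^0,\qquad y^j=-\frac{h^{j-1}}{\sqrt\alpha\,\sigma_{j-1}},\qquad z^j=Xy^j+\frac{\sqrt\alpha}{\sigma_{j-1}}u^{j-1},\qquad h^j=X^{\rm T}u^j-b_jy^j.\tag{15}$$

The state evolution theorem [14] concerns a fixed number of such steps with Lipschitz updates, in which the subtracted terms have the mean partial derivatives of the updates as coefficients. It states that the joint empirical laws of $(h^j)_j$ and of $(z^j)_j$ converge in Wasserstein-2 distance to centered Gaussian laws. The limit of $(z^j)_j$ is independent of the type and of any other side information. The covariances are $Eh^ih^j=Eu^iu^j$ and $Ez^iz^j=\alpha Ey^iy^j$.

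In Eq. (15), the $U^j$ are orthogonal, and $E[\partial_iU^j]=E[U^j\xi_i]=b_j\mathbf 1_{i=j}$. By induction, the coefficients are the required ones, the $z^j$ are asymptotically independent standard normal, and the $h^j$ are asymptotically independent with variances $\sigma_j^2$. The output $w=\sum_ju^j\in\mathcal K$ has the limiting law of $W$, and

$$X^{\rm T}w=\sum_{j=0}^n\Big(1-\frac{b_{j+1}}{\sqrt\alpha\,\sigma_j}\Big)h^j,\qquad \frac{2\mathcal H(w)}N\to\mathcal R(W)^2:=\sum_{j=0}^n(\sqrt\alpha\,\sigma_j-b_{j+1})^2.\tag{16}$$

Take the $\xi_j$ to be the normalized increments of $B$ on a mesh $0=t_0<\dots<t_n=1$. With $W^j=W_{t_j}$, the definition of $\mathcal R$ extends to every $W\in L^2$. By Bessel's inequality, $\mathcal R$ is $(1+\sqrt\alpha)$-Lipschitz on $L^2$ for every mesh.

We choose the mesh in two stages. First put $t_{j+1}=\Gamma(t_j)/q'(0)$ for $j<L$. By Eq. (5), $t_L$ increases to $t_*$ as $L\to\infty$. Both $q'$ and $c$ are constant on $[0,t_*]$. For $W=M$ and $j<L$ we therefore have

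$$\sigma_j^2=q'(0)(t_{j+1}-t_j),\qquad b_{j+1}=c(0)\sqrt{t_{j+1}-t_j}.$$

By Eq. (10), these terms contribute $r^2t_L$ to Eq. (16).

Next subdivide $[t_L,1]$ dyadically. Since $\Gamma'$ and $c$ are continuous, refinement gives

$$\mathcal R(M)^2\to r^2t_L+\alpha\{\Gamma(t_L)-\Gamma(t_{L-1})\}+\int_{t_L}^1(\sqrt{\alpha\Gamma'}-c)^2dt.$$

By Eqs. (5) and (10), this tends to $r^2$ as $L\to\infty$.

Because $\gamma=0$ before $t_L$, iteration of Eq. (4) shows that $M$ depends only on the type and on $(B_t)_{t\ge t_L}$. Thus, as the second stage is refined, $M$ is approximated in $L^2$ by Lipschitz functions $W$ of the required form. Choose $L$, then the subdivision, then $W$, all independently of $N$. The risk per asset, the budget per asset, and the concentration of the output are then as close as desired to $r^2/2$, $1$, and $\tau$.

For a free asset, $M=k/\ell(0)+\int dB/\ell$ has positive variance. Hence an affine change of the free coordinates, close to the identity, restores both constraints exactly. It changes the risk per asset arbitrarily little, since $\|X\|\le2+\sqrt\alpha$ w.h.p. This proves (a).

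For (c), choose $t_{j-1}$ in the second stage with $\Gamma(t_{j-1})$ close to $u$. Run two copies of Eq. (15) that agree before step $j$. At step $j$, each copy uses its own fresh standard Gaussian vector as $z^j$ and replaces $b_j$ by zero. This changes $\mathcal R$ by at most $|b_j|$, which can be made arbitrarily small.

Apply state evolution to both copies together, with the fresh vectors as side information. From step $j$ on, the increments of the two copies are orthogonal, so their subsequent Gaussian variables are independent. Their overlap thus converges to $E(W^{j-1})^2$, which is close to $u$. This proves (c).

## 4. Random matrix approach and the dual problem

### 4.1 The multiplier lies at the spectral edge

Let $\tau\ge\tau_c$ and let $w$ be any minimizer of Eq. (1). Apply Eq. (14) to the feasible portfolios with $D\ge\delta$ and compare with (a). This shows that $D(w)\to0$. Consequently,

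$$|S|/N\ge\phi-o(1),\tag{17}$$

and the empirical variance of the free part $w_F$ is bounded below. The gradients of the active constraints are therefore linearly independent, so $\theta_N$ and $k_N$ exist and are unique.

Let $v$ be the component of $e_F$ orthogonal to $w_F$. Both $|v|$ and $|w_F|$ are of order $\sqrt N$. Rotate $w_F$ toward $v$, keeping the other coordinates fixed. This curve stays in $\mathcal K\cap\mathcal S$. Along it, $\mathcal H-rk\,e^{\rm T}w$ has initial derivative $(k_N-rk)|w_F||v|$ and second derivative $O(N)$.

By Eq. (14) with $T_N=\mathcal K\cap\mathcal S$, the starting point minimizes this function up to $o(N)$. Hence $k_N\to rk$. Since $2\varepsilon_N=\theta_N\tau+k_N$, Eqs. (11) and (12) give

$$\theta_N\to r\theta=(\sqrt\alpha-\sqrt\phi)^2.\tag{18}$$

The set $S$ depends on $X$, so we need the spectra of all principal submatrices at once. Fix a set $A$ of assets and a 1-Lipschitz function. The sum of this function over the singular values of the rows $X_A$, divided by $N$, is $1/N$-Lipschitz in $(x_{i\mu})$ by the Hoffman–Wielandt inequality. It deviates from its mean by $\delta$ with probability at most $2e^{-N^2\delta^2/2}$.

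A union bound over the $2^N$ sets shows that the Marčenko–Pastur law, with edges $(\sqrt\alpha\pm\sqrt{|A|/N})^2$, holds simultaneously for all $J_{AA}$ with $|A|\ge N/2$.

The second-order optimality condition says that $J_{SS}-\theta_N$ is positive semidefinite on the orthogonal complement of $e_S$ and $w_S$. Thus the third smallest eigenvalue satisfies

$$\theta_N\le\lambda_3(J_{SS})\le\big(\sqrt\alpha-\sqrt{|S|/N}\big)^2+o(1).$$

With Eq. (18) and $\alpha\ge1$, this gives $|S|/N\le\phi+o(1)$. Equation (17) completes the proof of (d).

### 4.2 Maximal investment concentration

For $\tau\ge\tau_c$ we have $k\le0$. By Eq. (14), every $w\in\mathcal K\cap\mathcal S$ with $e^{\rm T}w\le N$ has risk per asset at least $\varepsilon(\tau)-o(1)$.

Let $w'\in\mathcal K$ satisfy the budget constraint and have concentration $\tau'\ge\tau$. Applying the preceding bound to $\sqrt{\tau/\tau'}\,w'$ gives, uniformly in $w'$,

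$$\frac{\mathcal H(w')}N\ge\frac{\tau'}\tau\{\varepsilon(\tau)-o(1)\}.$$

Hence $q_N(\varepsilon(\tau))\le\tau+o(1)$, and $\varepsilon$ is strictly increasing on $[\tau_c,\infty)$. If $\tau_c<\tau''<\tau$, then (a) supplies w.h.p. a portfolio of concentration $\tau''$ with risk per asset below $\varepsilon(\tau)$. Letting $\tau''\uparrow\tau$ proves (e).

## 5. Conclusion and future work

For Gaussian returns, $\alpha\ge1$, and $0<f\le1/3$, we have determined the minimal investment risk at every concentration and shown that it can be approached efficiently. A constant multiplier path suffices up to $\tau_c$. Beyond $\tau_c$, the RS formula fails and near-optimal portfolios occur at a continuum of overlaps. Two features of the random matrix approach persist there: the primal and dual values are inverse to each other, and the multiplier is given by a Marčenko–Pastur formula, now for the assets actually held.

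The restriction $f\le1/3$ comes from the explicit estimates in Lemma 1, and we do not expect it to be sharp. We have not determined whether an overlap gap opens under a complete ban, $f=1$. The maximal investment risk, unequal variances, and non-Gaussian returns are also left open.

## Appendix A: Proof of Lemma 1

Write $s=1-t$ and $\mu=\gamma/\ell$. We first assume that $\ell$ is piecewise linear.

### A.1 Differential equations

For a free asset, $dM_t=dB_t/\ell(t)$. For a regulated asset, solve

$$\partial_t\Phi+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad \Phi(1,x)=\tfrac12x_+^2,$$

by the Cole–Hopf transformation on each linear piece of $\ell$. The integrals converge because $\ell>0$, and the solution is smooth in $x$ for $t<1$. Completing the square shows, by induction over the pieces, that $\ell\Phi_x-x_+$ and its derivatives have Gaussian decay as $|x|\to\infty$.

Put $\Psi=\ell\Phi_x$, $G=\Psi_x$, and $g=G_x$. With $\mathcal L=\partial_t+\frac12\partial_x^2+\mu\Psi\partial_x$, differentiation gives

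$$\partial_t\Psi+\tfrac12\Psi_{xx}=\mu(1-G)\Psi,\qquad \mathcal LG=\mu G(1-G),\qquad \mathcal Lg=\mu(1-3G)g.\tag{A1}$$

The maximum principle, applied after smoothing the terminal value $G(1,x)=\mathbf 1_{x>0}$, gives $0\le G\le1$ and $g\ge0$. Thus $g(t,\cdot)$ is the density of a centered random variable $\xi$, and $\Psi(t,x)=E(x-\xi)_+$.

Let $dY_t=\mu\Psi(t,Y_t)dt+dB_t$ with $Y_0=k$. Then $\Psi(t,Y_t)/\ell(t)$ is a martingale with differential $G\,dB/\ell$, and its final value solves Eq. (4). Evaluate all functions at $(t,Y_t)$, and put

$$P=EG^2,\qquad V=E[G(1-G)].$$

Then $\Pi=1-f+fP$ and $\ell c=1-f+fEG$. On each linear piece $\mu'=-\mu^2$, and Itô's formula gives

$$(EG)'=\mu V,\qquad P'=E[g^2+2\mu G^2(1-G)],\tag{A2}$$

$$P''=E[g_x^2+4\mu(1-3G)g^2+2\mu^2G^2(1-G)(1-3G)].\tag{A3}$$

At the break points, $\mu$ jumps upward, and so does $P'$. Equation (A2) shows that $\Pi$ is nondecreasing and $c'=-\gamma\Gamma'$. At $t=1$, both $P$ and $EG$ equal $\Pr(Y_1>0)$. This gives the identities in (i).

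### A.2 Bounds on densities

The drift of $Y$ is nondecreasing in $x$. Condition on $Y_t$ and on the Brownian bridge over $[t,u]$. Then $Y_u$ is a function of $B_u-B_t$ with derivative at least one. Its transition density is therefore at most $(2\pi(u-t))^{-1/2}$.

In the Feynman–Kac formula for $g$, the weight is at most $e^{2\int\mu}\le0.9^{-2}$. Since $\int g=1$, letting $u\uparrow1$ gives the first of the following bounds. The second concerns the density $\rho_t$ of $Y_t$:

$$g(t,x)\le\frac{0.493}{\sqrt s}\quad(t<1),\qquad \rho_t(x)\le0.401\quad(t\ge\bar t).\tag{A4}$$

Let $\Psi^0(x)=E(x+\sqrt sZ)_+$. The first equation of (A1) gives

$$0.9\,\Psi^0\le\Psi\le\Psi^0.\tag{A5}$$

In particular, $\xi$ is smaller than $\sqrt sZ$ in convex order. We have $\int G(1-G)\,dx=E\Psi(\xi)$, and $E\Psi^0(\xi)=E\Psi(\sqrt sZ)$ because $\xi$ is centered. Two applications of Eq. (A5) yield

$$0.81\sqrt{s/\pi}\le\int G(1-G)\,dx\le\sqrt{s/\pi}.\tag{A6}$$

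Hence $V\le0.227\sqrt s$ for $t\ge\bar t$.

We also need a lower bound on $\rho_t$ for $t\ge\bar t$. Let $\mathcal T$ be the random flow of $Y$ from $\bar t$ to $t$. It satisfies $1\le\mathcal T'\le1/0.9$. Since $0\le\Psi\le x_++0.04$ on this time interval, Gronwall's inequality gives $\|\mathcal T(0)\|_2\le0.14/0.9-0.04<0.12$.

Moreover, $|\mathcal T^{-1}x|\le|x|+|\mathcal T(0)|$, and $Y_{\bar t}$ is normal with mean $k$ and variance $0.99$. For $|x|\le0.27$, Jensen's inequality gives

$$\rho_t(x)\ge0.9\,E\rho_{\bar t}(\mathcal T^{-1}x)\ge0.9\cdot0.4\,e^{-(0.27+0.12+0.17)^2/1.98}>0.3.\tag{A7}$$

### A.3 Proof of (ii)

Let $t\ge\bar t$, so that $\sqrt s\le0.1$. Equations (A2), (A4), and (A6) give

$$P'\le\frac{0.401\cdot0.493}{\sqrt s}+2\cdot0.52\cdot0.227\le\frac{0.222}{\sqrt s}.$$

At time $\bar t$ we have $EG=E\,\mathsf N((k-\xi)/\sqrt{0.99})\le0.5013$. Here we used $k\le0$, $E\xi=0$, $E\xi^2\le0.01$, and $|\mathsf N''|\le1/4$. Also $\int_{\bar t}^1\mu V\le0.0012$. Hence $P\le EG\le0.503$ at all times.

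### A.4 Proof of (iii)

Let $\psi(x)=x(1-x^2/(7s))_+$, which is supported in $|x|\le0.27$. We have $\psi'\ge1-3x^2/(7s)$ almost everywhere and $E\xi^2\le s$. Thus

$$-\int g_x\psi=\int g\psi'\ge\frac47,\qquad \int\psi^2=\frac{16}{105}(7s)^{3/2}.$$

The Cauchy–Schwarz inequality and Eq. (A7) give

$$Eg_x^2\ge0.3\cdot0.115\,s^{-3/2}=0.0345\,s^{-3/2}.$$

For the second term of Eq. (A3), use $\int(3G-1)_+g\,dx=2/3$ and Eq. (A4):

$$4\mu E[(3G-1)g^2]\le\frac{4\cdot0.52\cdot0.401\cdot0.493\cdot(2/3)}{s}\le0.0275\,s^{-3/2}.$$

The third term is at least $-4\mu^2V\ge-0.0025\,s^{-3/2}$. Therefore $P''\ge0.0045\,s^{-3/2}$. Since $f/(2\Pi)\le1/4$,

$$(\sqrt\Pi)''=\frac f{2\sqrt\Pi}\Big(P''-\frac f{2\Pi}P'^2\Big)\ge\frac f2(0.0045-0.0013)s^{-3/2}\ge f.$$

The upward jumps of $P'$ preserve this inequality in the sense of distributions.

### A.5 Proof of (iv)

By Eq. (A5) and $|k|\le1/6$,

$$m=(1-f)k+f\Psi(0,k)\le(1-f/2)k+0.405f.$$

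This is negative at $k=-1/6$. It also gives

$$-km\le\frac{(0.405f)^2}{4(1-f/2)}\le0.0165f.$$

If $\ell$ is constant on $[0,t]$, then $Y_t=k+B_t$. Since $\Psi\ge x_+$, Gaussian integration by parts gives $E\Psi^2\ge E[Y_t\Psi]=kE\Psi+tEG$. Adding the contribution of the free assets, we obtain

$$\ell(0)^2\Gamma(t)-t\Pi(t)\ge km+ftV.$$

Convex order gives $\int x^2G(1-G)\,dx\le E|\xi|^3/3\le0.532\,s^{3/2}$. By Eq. (A6), the probability density proportional to $G(1-G)$ has second moment at most $0.11^2$. Jensen's inequality now yields

$$tV\ge\sqrt{\frac{0.99}{2\pi}}\;e^{-(0.11+0.17)^2/1.98}\cdot0.81\sqrt{\frac s\pi}\ge0.17\sqrt s.$$

### A.6 General paths

Approximate $\gamma$ from below by nondecreasing step functions, keeping $\ell(1)=1$. The resulting paths lie in $\mathcal C$. Uniform convergence in $\mathcal C$ implies $L^1$ convergence of $\gamma$. By contraction, both $M$ and the argument of the bracket in Eq. (4) depend continuously on $(\ell,k)$ in $L^2$. Martingale representation then shows that $\Gamma'$ and $c$ depend continuously on $(\ell,k)$ in $L^1$.

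Equations (A2) and (A4) and the bound in A.3 make $\Pi$ and $\ell c$ equicontinuous. Hence their convergence is uniform, and all the estimates pass to the limit. The identity $\Pi(1)=\Pr(M\neq0)$ also passes to the limit, by the density bound in Eq. (A4). Finally, the identities and continuity bounds in (i) do not use the range of $k$. ∎

## Appendix B: Proof of Lemma 2

We use three facts from Panchenko's book [15, Chaps. 2–4]. Brackets denote Gibbs averages.

**(F1) Cascades.** Let $(\nu_a)_{a\in\mathbf N^n}$ be a Ruelle cascade with parameters $0<\zeta_1<\dots<\zeta_n<1$. Let $z(a)$ be the sum of independent Gaussian vectors along the path from the root to $a$, identically distributed within each level. For Lipschitz $F$, the mean of $\log\sum_a\nu_ae^{F(z(a))}$ is obtained from $F$ by applying $Y\mapsto\zeta_j^{-1}\log E_je^{\zeta_jY}$ for $j=n,\dots,1$ and then averaging over the root. Given the root, the variance of this logarithm is bounded in terms of the $\zeta_j$. Under the averaged tilted weights, two samples share fewer than $j$ initial coordinates with probability $\zeta_j$.

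**(F2) Perturbation.** Consider a random Hamiltonian on a finite subset of $\mathcal S$, with overlap $Q_{12}=(w^1)^{\rm T}w^2/N$. Add $N^{3/8}\sum_{j\ge1}2^{-j}\omega_jg_j(w)$, where the $g_j$ are independent Gaussian fields with covariances $(Q_{12}/\tau)^j$. Suppose that the log partition function has variance $O(N)$, uniformly in $\omega_j\in[0,3]$. Then the Ghirlanda–Guerra identities hold asymptotically, on average over independent uniform $\omega_j\in[1,2]$. The proof in Ref. [15] uses the configuration space only through the constancy of the self-overlap.

**(F3) Ultrametricity.** A limiting overlap array satisfying these identities has nonnegative entries. Its off-diagonal part is a limit in law of overlap arrays of Ruelle cascades.

**Reductions.** The minimum in Lemma 2 has variance $O(N)$ by the Gaussian Poincaré inequality, so it suffices to bound its mean. Replacing $T_N$ by a $\delta\sqrt N$-net $T\subset T_N$ costs $O(\delta N)$, and $\log|T|=O_\delta(N)$. By $L^1$ approximation, we may assume that $\gamma$ is a step function with values $0=\gamma_0<\dots<\gamma_n$ on successive intervals $[t_j,t_{j+1})$, where $t_0=0$ and $t_{n+1}=1$.

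Fix $\beta>\gamma_n$ and put $\zeta_j=\gamma_j/\beta$. Give each coordinate of the cascade field variance $t_{j+1}-t_j$ at level $j$. Let $K_{12}=Ez_i(a^1)z_i(a^2)$.

**Interpolation.** For $0\le s\le1$, let $\mathcal H_s$ be the risk computed from a Poisson number of periods with mean $sp$. Define

$$\mathcal F(s)=E\log\sum_a\nu_a\sum_{w\in T}\exp\beta\Big\{ke^{\rm T}w-\frac{\mathcal H_s(w)}r+\sqrt{1-s}\,z(a)^{\rm T}w\Big\},$$

with the perturbation of (F2) included in the exponent. The perturbation changes $\mathcal F$ by $o(N)$.

The variance condition of (F2) holds. Indeed, (F1) controls the cascade, and the Poincaré inequality controls the remaining Gaussian variables. One additional period changes the conditional mean by at most $\beta\tau/(2r)$, which controls the Poisson number.

Let $h(w)=\sum_ix_iw_i/\sqrt N$ be the return in a fresh period. Differentiation gives

$$\mathcal F'(s)=p\,E\log\langle e^{-\beta h^2/(2r)}\rangle-\frac{\beta^2N}2E\langle\tau-K_{12}Q_{12}\rangle.\tag{B1}$$

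For fixed $s$ and $\omega$, put $\chi(u)=\beta E\langle\tau-\max(u,Q_{12})\rangle\ge0$ on $[0,\tau]$.

**The first term.** We claim that

$$E\log\langle e^{-\beta h^2/(2r)}\rangle=-\frac\beta2\int_0^\tau\frac{du}{r+\chi(u)}+o(1),\tag{B2}$$

where the error tends to zero in mean over $\omega$.

For a cascade whose overlap has distribution function $\zeta$, we have $\chi'=-\beta\zeta$. The recursion of (F1) is then the equation $\partial_uY+\frac12(Y_{hh}+\zeta Y_h^2)=0$ with $Y(\tau,h)=-\beta h^2/(2r)$. Its solution is

$$Y(u,h)=-\frac{\beta h^2}{2(r+\chi(u))}-\frac\beta2\int_u^\tau\frac{dv}{r+\chi(v)}.$$

Thus Eq. (B2) is exact for cascades.

Both sides of Eq. (B2) are continuous in the law of the overlap array. For the left side, the variable $\langle e^{-\beta h^2/(2r)}\rangle$ lies in $(0,1]$, and its integer moments are averages of continuous functions of finitely many overlaps. Its logarithm is bounded in $L^2$ by Jensen's inequality.

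If the claim failed, (F2) would provide a subsequence of $N$ and $\omega$ along which the Ghirlanda–Guerra identities hold in the limit while the error stays away from zero. This contradicts (F3). The error is bounded, so it also vanishes after integration over $s$.

**The second term.** For every $t\in[0,1)$,

$$\tau-\mathbf 1_{K_{12}>t}\,Q_{12}\ge\tau-\max(q(t),Q_{12})+\mathbf 1_{K_{12}\le t}\,q(t).$$

By (F1), $E\langle\mathbf 1_{K_{12}\le t}\rangle=\gamma(t)/\beta$. Averaging and integrating over $t$ gives

$$\beta E\langle\tau-K_{12}Q_{12}\rangle\ge\int_0^1\{\chi(q(t))+\gamma(t)q(t)\}\,dt.$$

Insert this and Eq. (B2) into Eq. (B1), and substitute $u=q(t)$. The arithmetic-geometric mean inequality yields

$$\begin{aligned}\frac{\mathcal F'(s)}{\beta N}&\le-\frac12\int_0^1\Big\{\frac{\alpha q'}{r+\chi(q)}+\chi(q)+\gamma q\Big\}dt+o(1)\\&\le-\int_0^1\sqrt{\alpha q'}+\frac r2-\frac12\int_0^1\gamma q+o(1).\end{aligned}\tag{B3}$$

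**The endpoints.** Replacing the Poisson number by $p$ costs $O(\sqrt N)$. Hence

$$\mathcal F(1)\ge\beta E\max_{w\in T}\{ke^{\rm T}w-\mathcal H(w)/r\}-o(N).$$

By (F1), $\mathcal F(0)\le\log|T|+\beta\,\Xi(0,0)+o(N)$, where

$$\partial_t\Xi+\tfrac12(\Delta\Xi+\gamma|\nabla\Xi|^2)=0,\qquad \Xi(1,y)=\max_{w\in T}(ke+y)^{\rm T}w.$$

Let $d\mathbf Y_t=\gamma u_t\,dt+d\mathbf B_t$, with $\mathbf Y_0=0$ and $u_t=\nabla\Xi(t,\mathbf Y_t)$. Let $W\in T$ attain the maximum at $\mathbf Y_1$. Itô's formula gives

$$\Xi(0,0)=E\Big[(ke+\mathbf B_1)^{\rm T}W+\int_0^1\gamma\big(u_t^{\rm T}W_t-\tfrac12|u_t|^2\big)dt\Big]\le N\mathcal A(W).$$

Average Eq. (B3) over $\omega$ and integrate over $s$. Letting $N\to\infty$, then $\beta\to\infty$, and then $\delta\to0$ proves Lemma 2. ∎
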